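\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip{\bf Step #1.}}

\begin{document}
\title{\bf Unlinking Theorem for Arbitrary Polynomials\\ in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad The U-conjecture of Kagan, Linnik and Rao asserts that two independent polynomials of a standard Gaussian vector in $\R^n$ are unlinked, that is, they involve disjoint sets of variables in suitable orthonormal coordinates. The case $n=2$ is classical. We prove the case $n=3$, with no assumption of convexity or symmetry and no bound on the degrees. More generally, we prove the conjecture in every dimension when one of the two polynomials is a function of two linear forms, the other being arbitrary. The main step uses the theory of $G$-functions to turn the vanishing of Gaussian moments into an identity between algebraic functions.

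\smallskip
\noindent{\bf Keywords}\quad U-conjecture; independent polynomial statistics; Gaussian moments; $G$-function

\smallskip
\noindent{\bf Mathematics Subject Classification (2020)}\quad 62E10; 62H05; 60E05; 11J91

\section{Introduction and main results}

Throughout, $X$ is a random vector whose law is the standard Gaussian measure $\mu_n$ on $\R^n$. Two real polynomials $f$ and $g$ on $\R^n$ are \emph{unlinked} if, after an orthogonal change of coordinates, no variable occurs in both. In that case $f(X)$ and $g(X)$ are independent. The converse statement, proposed in the 1973 book of Kagan, Linnik and Rao \cite{KLR73}, is known as the U-conjecture.

The conjecture holds for $n=2$; see \cite[Chapter 11]{KLR73}, where some special cases with more variables are also treated. Most later results rest on convexity. Bhandari and DasGupta \cite{BD94} dealt with two symmetric convex functions, under a hypothesis that is now supplied by Royen's Gaussian correlation inequality \cite{Royen}. Bhandari and Basu \cite{BB06} dealt with two nonnegative convex polynomials, one of which vanishes at the origin. Harg\'e \cite{Har05} dealt with two square integrable convex functions, one of which is analytic and minimal at the origin. Hong and Hu \cite{HH20} considered two symmetric quasi-convex polynomials. The related equality case of the Gaussian correlation inequality was determined by Nakamura and Tsuji \cite{NT25}.

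Without convexity, Malicet, Nourdin, Peccati and Poly \cite{MNPP16} proved the conjecture when both polynomials have the form $\sum_kF_k^2$, with $F_k$ in the $k$-th Wiener chaos.

Each of these later results restricts the shape of both functions, so that a correlation inequality applies. To our knowledge, the literature contains no proof for all pairs of polynomials in any dimension $n\geq3$. We prove the following two theorems.

\begin{thm}\label{main}
Let $f$ and $g$ be polynomials on $\R^n$ such that $f(X)$ and $g(X)$ are independent. If $f$ is a polynomial in two linear forms, then $f$ and $g$ are unlinked.
\end{thm}

\begin{thm}\label{three}
The U-conjecture holds for $n=3$. More generally, let $f_1,\dots,f_m$ be nonconstant polynomials on $\R^n$, where $m\geq n-1$. If $f_1(X),\dots,f_m(X)$ are pairwise independent, then in suitable orthonormal coordinates $f_1,\dots,f_m$ involve pairwise disjoint sets of variables.
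\end{thm}

We do not decide the conjecture for general pairs when $n\geq4$.

Here is the plan of the proof. Laplace's method reduces Theorem \ref{main} to a pair $f(x,z)$, $g(z,y)$ with $x,z\in\R$ and $y\in\R^{n-2}$. In the language of \cite{BD94,HH20}, what remains is to exclude concordance of order one. As in those papers, we integrate out $y$. This produces many polynomials $p(z)$ that are orthogonal to every power of $f$. No correlation inequality is available at this point, and we replace it by an arithmetic argument. Orthogonality forces a certain series, which in general diverges, to converge. The theory of $G$-functions then shows that its sum is algebraic (Lemma \ref{alg}). The position of the poles of this algebraic function constrains $f$ on large complex circles. Four applications of these facts show that $f$ does not involve $z$ (Theorem \ref{two}).

Several ingredients have precedents. Zinger and Linnik \cite{ZL64} reduced independence of polynomials to finitely many moment conditions. Wilson \cite{Wil26} used specialization to algebraic coefficients and Newton polygons, together with a $p$-adic argument, for the Gaussian moments conjecture in two variables. Moment problems were studied through the branches of a Cauchy-type integral in \cite{DK98,PM09}. The principle that an exact vanishing improves the convergence of an arithmetic series comes from transcendence theory \cite{BR89,And00}.

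\section{Proof of Theorems \ref{main} and \ref{three}}

For a polynomial $f$ on $\R^n$, put
$$
S_f=\{\alpha\in\R^n:\ \partial_\alpha f\equiv0\}.
$$
Then $f$ is a function of the projection onto $S_f^\perp$, and $f$ and $g$ are unlinked if and only if $S_f^\perp\subset S_g$. The assumption on $f$ in Theorem \ref{main} says that $\dim S_f^\perp\leq2$. We write $E$ for the integral with respect to the standard Gaussian measure, and $\C^*=\C\setminus\{0\}$.

\subsection{A direction of invariance}

Let $f$ have degree $d\geq1$ and leading homogeneous part $F$. Let $\|F\|$ be the maximum of $|F|$ on the unit sphere. Let $\nu_k$ be the probability measure proportional to $f^{2k}\mu_n$, and put $R_k=\sqrt{2kd}$. In the variable $u=v/R_k$, the density of $\nu_k$ is proportional to the $2k$-th power of $|R_k^{-d}f(R_ku)|e^{-d|u|^2/2}$. These functions have a common integrable majorant and converge uniformly to $|F(u)|e^{-d|u|^2/2}$. By Laplace's method, there are $\delta_k\to0$ such that $\nu_k(\Omega_k)\to1$, where
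\begin{equation}\label{conc}
\Omega_k=\Big\{v:\ \big||v|/R_k-1\big|\leq\delta_k,\quad |F(v/|v|)|\geq(1-\delta_k)\|F\|\Big\}.
\end{equation}

\begin{lem}\label{dir}
Let $G\geq0$ be a polynomial with $\sup_k\int G\,d\nu_k<\infty$. Then there is a unit vector $\alpha\in S_G\cap S_f^\perp$ with $|F(\alpha)|=\|F\|$.
\end{lem}

\pf Let $\rho_k$ be the density of $\nu_k$ and $B$ the unit ball. On $\Omega_k+B$, for large $k$, we have $|f|\geq cR_k^d$, and the derivatives of $f$ of order $j$ are $O(R_k^{d-j})$. So the Hessian of $\log\rho_k$ is bounded there, uniformly in $k$. Hence, for $v\in\Omega_k$, we have $\rho_k(v+h)\geq c'\rho_k(v)$ on the half of $B$ where $h\cdot\nabla\rho_k(v)\geq0$. On polynomials of bounded degree, the $L^1$ norm on a half-ball is equivalent to the $L^1$ norm on $B$. Therefore
$$
\rho_k(v)\int_BG(v+h)\,dh\leq c''\int_BG(v+h)\rho_k(v+h)\,dh,\qquad v\in\Omega_k.
$$
The integral of the right side over $\Omega_k$ is bounded in $k$. Thus there are $v_k\in\Omega_k$ such that the polynomials $G(v_k+\cdot)$ have bounded coefficients.

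Write $G=G_0+\dots+G_l$ as a sum of homogeneous parts, and put $V_j=\bigcap_{i>j}S_{G_i}$. Then $V_l=\R^n$ and $V_0=S_G$. Suppose that $j\geq1$ and that $v_k$ stays at bounded distance from its projection $v_k'$ onto $V_j$. Then $G(v_k'+\cdot)$ is bounded, and its part of degree $j-1$ is $G_{j-1}+\partial_{v_k'}G_j$. The linear map $v\mapsto\partial_vG_j$ on $V_j$ has kernel $V_{j-1}$, so $v_k$ stays at bounded distance from $V_{j-1}$. By induction, $v_k$ stays at bounded distance from $S_G$.

Any limit point $\alpha$ of $v_k/|v_k|$ therefore lies in $S_G$ and satisfies $|F(\alpha)|=\|F\|$. Since $F$ is homogeneous and invariant under translations by $S_f$, such a maximum point lies in $S_f^\perp$.\epf

When $n=2$ we call the variables $(x,z)$ and put $\varphi(\theta)=F(\cos\theta,\sin\theta)$.

\begin{lem}\label{nondeg}
Let $n=2$ and $0\leq\varphi\leq\varphi(0)=1$. If $\sup_k\int G(z)\,d\nu_k<\infty$ for some nonconstant polynomial $G(z)\geq0$, then $\varphi''(0)<0$.
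\end{lem}

\pf Since $\varphi'(0)=0$, the monomial $x^{d-1}z$ does not occur in $f$. Let $c_1$ and $c_2$ be the coefficients of $x^{d-2}z$ and $x^{d-2}z^2$. Then $\varphi''(0)=2c_2-d$. By the assumption and (\ref{conc}), there are $A>0$ and $\delta_k'\to0$ such that $\nu_k(I_k\times[-A,A])\geq1/2$ for large $k$, where $I_k=\{x:\ ||x|/R_k-1|\leq\delta_k'\}$. Uniformly for $x\in I_k$ and bounded $z$,
$$
\frac{\rho_k(x,z)}{\rho_k(x,0)}\longrightarrow\exp\Big(\frac{c_1}{d}z+\frac{\varphi''(0)}{2d}z^2\Big).
$$
If $\varphi''(0)\geq0$, the limit has infinite integral over $\R$. Then $\nu_k(I_k\times[-A',A'])>1$ for a large $A'$ and all large $k$, which is absurd.\epf

\subsection{Vanishing moments and algebraic functions}

We use two known results.

\smallskip
(A) A series $\sum a_j\xi^j\in\Qbar[[\xi]]$ is a \emph{$G$-function} if it satisfies a nonzero linear differential equation over $\Qbar(\xi)$ and, for some constant $A$, both the conjugates of $a_j$ and a common denominator of $a_0,\dots,a_j$ are bounded by $A^{j+1}$. By theorems of Chudnovsky and Chudnovsky \cite{CC85} and Katz \cite{Kat70}, \emph{the differential operator of minimal order that annihilates a $G$-function has only regular singularities}. See \cite[pp.~718--719]{And00}, or \cite[Th\'eor\`eme 5]{Lep21} for a complete proof.

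\smallskip
(B) A power series in several variables is \emph{D-finite} if its partial derivatives span a finite-dimensional space over the rational functions. Algebraic series are D-finite, and D-finite series are closed under products and Hadamard products (Lipshitz \cite{Lip88,Lip89}). Consequently they are closed under integration from $0$ in one variable.

\smallskip
In the plane we use the notation
$$
t=\frac{x^2+z^2}{2}=\frac{R^2}{2},\qquad \zeta=x+iz=Re^{i\theta},\qquad \eta=x-iz=\frac{2t}{\zeta}.
$$
For a polynomial $h(x,z)$, let $\langle h\rangle(t)$ be its mean on the circle of radius $R$. This is the constant term of $h$ as a Laurent polynomial in $\zeta$. It is a polynomial in $t$, and $Eh=\int_0^\infty\langle h\rangle e^{-t}dt$. Given polynomials $f$ and $p$, put
\begin{equation}\label{C}
C(\sigma,t)=\sum_{k\geq0}\frac{\langle pf^k\rangle(t)}{\sigma^{k+1}}
=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{p}{\sigma-f}\,\frac{d\zeta}{\zeta}
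\end{equation}
for bounded $t$ and large $|\sigma|$. By the residue theorem, $C$ is algebraic over $\C(\sigma,t)$.

\begin{lem}\label{alg}
Let $f,p\in\Qbar[x,z]$ with $d=\deg f\geq1$, and suppose that $E[pf^k]=0$ for all $k\geq0$. Then $C=U-\partial_tU$ for a function $U$ that is algebraic over $\C(\sigma,t)$.
\end{lem}

\pf Put $m_k=\langle pf^k\rangle$ and $u_k=m_k+m_k'+m_k''+\cdots$. Then $u_k-u_k'=m_k$ and $\deg u_k\leq(\deg p+dk)/2$. There is an integer $A_0\geq1$ such that the coefficients of $A_0^{k+1}u_k$ are algebraic integers for every $k$. Moreover $u_k(0)=E[pf^k]=0$, so
\begin{equation}\label{uk}
u_k(t)=-e^t\int_0^tm_k(r)e^{-r}dr.
\end{equation}
On $|t|\leq1$ the $m_k$ grow at most geometrically in $k$. By (\ref{uk}) and Cauchy's estimates, so do the coefficients of the $u_k$. Gaussian moments are integers, so every Galois conjugate of the pair $(f,p)$ satisfies the hypothesis too. Hence all conjugates of the coefficients of $u_k$ are bounded by $A^{k+1}$, for some $A$.

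The series $U=\sum_ku_k(t)\sigma^{-k-1}$ thus converges for $|\sigma|>A(1+|t|)^{d/2}$, and $U-\partial_tU=C$. We prove that $U$ is algebraic by restricting it to the curves $\sigma=s^d$, $t=\tau s$. Put
$$
Y(s,\tau)=U(s^d,\tau s)=\sum_{k\geq0}u_k(\tau s)\,s^{-d(k+1)}.
$$
The $k$-th term has degree at most $(\deg p-dk)/2$ in $s$. So $Y$ is a Laurent series in $1/s$ with coefficients in $\Qbar[\tau]$, convergent for large $|s|$.

\step{1} \emph{A differential equation.} By (B), $V=e^{-t}U=-\int_0^tC(\sigma,r)e^{-r}dr$ is D-finite in $(1/\sigma,t)$. Hence $\sum_ja_j(\sigma,t)\partial_\sigma^jV=0$ for some polynomials $a_j$, not all zero. Differentiate this relation $\max_j\deg_ta_j$ times in $t$, and use $\partial_tV=-e^{-t}C$. We obtain a nonzero operator in $\C[\sigma][\partial_\sigma]$ that maps $V$ to $e^{-t}$ times an algebraic function.

Differentiation in $\sigma$ at fixed $\tau$ differs from differentiation at fixed $t$ by a rational multiple of $\partial_t$. Applied to $V$ and its derivatives, this difference again gives $e^{-t}$ times an algebraic function. So there is an operator $L=\sum_{j=0}^r\ell_j(s)\partial_s^j$, with polynomial coefficients independent of $\tau$ and $\ell_r\neq0$, such that
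\begin{equation}\label{LY}
Q:=L_\tau Y\ \text{ is algebraic over }\C(s,\tau),\qquad
L_\tau:=e^{\tau s}Le^{-\tau s}=\sum_j\ell_j(s)(\partial_s-\tau)^j.
\end{equation}
Fix a nonzero polynomial equation $\Phi(s,\tau,Q)=0$, and let $\Phi_0(s,\tau)$ be its leading coefficient in $Q$.

Let $l=\max_j\deg\ell_j$, and let $\chi(\tau)$ be the coefficient of $s^l$ in $\sum_j\ell_j(s)(-\tau)^j$. This is a nonzero polynomial. As $s\to\infty$,
\begin{equation}\label{lead}
L_\tau\big(s^\gamma(\log s)^j\big)=\chi(\tau)s^{\gamma+l}(\log s)^j+\text{terms with lower powers of }s.
\end{equation}
In the next two steps, $\tau$ is any integer with $\chi(\tau)\neq0$ and $\Phi_0(\cdot,\tau)\not\equiv0$. We write $Y_\tau$ and $Q_\tau$ for the resulting functions of $s$.

\step{2} \emph{$Y_\tau$ belongs to $\C(s,Q_\tau)$.} Since $Q_\tau$ is algebraic, (\ref{LY}) shows that $Y_\tau$ satisfies a linear differential equation over $\C(s)$. Its coefficients are algebraic numbers, so it satisfies one over $\Qbar(s)$. The coefficient of $s^{-j}$ in $Y_\tau$ involves only the $u_k$ with $k\leq2j+\deg p$. By the bounds above, $s^{-\deg p}Y_\tau$ is a $G$-function of $1/s$.

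By (A), $Y_\tau$ is annihilated by an operator $\Lambda$ with at most a regular singularity at $\infty$. Every solution of $\Lambda$ near $\infty$ is a finite sum of terms $s^\gamma(\log s)^j$ times power series in $1/s$. By (\ref{lead}), $L_\tau$ annihilates no such nonzero sum. So $\Lambda$ and $L_\tau$ have no common right factor of positive order. The Euclidean algorithm gives $1=B_1\Lambda+B_2L_\tau$ with $B_1,B_2\in\C(s)[\partial_s]$. Therefore $Y_\tau=B_2Q_\tau\in\C(s,Q_\tau)$.

\step{3} \emph{A uniform bound on the degrees.} On every branch, $\Phi_0Q_\tau$ has no finite pole, and $Q_\tau=O(|s|^{\deg_s\Phi})$ at $\infty$. By (\ref{lead}), $Y_\tau$ obeys the same bound at $\infty$.

Let a branch of $Y_\tau$ have order $\gamma\in\mathbb{Q}$ at a finite point $s_0$. We have $L(e^{-\tau s}Y_\tau)=e^{-\tau s}Q_\tau$. So either $\gamma$ is a root of the indicial polynomial of $L$ at $s_0$, or $\gamma-\ord_{s_0}Q_\tau$ equals a number that depends only on $L$ and $s_0$. If $\ell_r(s_0)\neq0$, these roots are $0,\dots,r-1$ and this number is $r$. Hence, for an integer $c$ independent of $\tau$, no branch of $\ell_r^c\Phi_0Y_\tau$ has a finite pole.

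The elementary symmetric functions of the branches of $\ell_r^c\Phi_0Y_\tau$ are therefore polynomials in $s$. Their number and their degrees are bounded independently of $\tau$. Thus there is $K$ such that the series $s^iY^j$, $0\leq i,j\leq K$, become linearly dependent over $\C$ for infinitely many values of $\tau$. The maximal minors of their matrix of coefficients are polynomials in $\tau$, so they vanish identically. Hence these series are linearly dependent over $\C(\tau)$. This proves that $Y$, and therefore $U$, is algebraic.\epf

\subsection{Cycles on large circles}

In this subsection and the next, we assume the following.

\begin{itemize}
\item[(H1)] $f(x,z)$ has real algebraic coefficients and degree $d$. It satisfies $0\leq\varphi\leq\varphi(0)=1$ and $\varphi''(0)<0$. In particular, $d$ is even.
\item[(H2)] $M$ is a positive even integer. For every $N\in\{M,2M,3M,\dots\}$ there is a monic polynomial $p_N(z)$ of degree $N$, with real algebraic coefficients, such that $E[p_Nf^k]=0$ for all $k\geq0$.
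\end{itemize}

The letter $N$ always denotes a positive multiple of $M$. We can write
\begin{equation}\label{laurent}
f=\sum_{k=0}^Dc_k(t)\zeta^k+\sum_{k=1}^D\bar c_k(t)\eta^k,\qquad c_D\neq0,
\end{equation}
where $c_k\in\C[t]$ and the bar conjugates the coefficients. Since $\varphi$ is not constant, $D\geq1$. Put $J=\partial_\theta f=xf_z-zf_x$.

A \emph{root} is a holomorphic local inverse $v(\sigma,t)$ of the map $(f,t):\C^2\to\C^2$. Roots are algebraic functions. A \emph{cycle} is a finite list of roots $v_i=(x_i,z_i)$, defined near a common point, with signs $\epsilon_i=\pm1$. To a cycle we attach the functions
$$
T_N(\sigma,t)=\sum_i\epsilon_i\frac{p_N(z_i)}{J(v_i)}.
$$

\begin{defi}
A cycle is \emph{exact} if for every $N$ there is an algebraic function $W_N(\sigma,t)$ such that $T_N=W_N-\partial_tW_N$.
\end{defi}

The equation $\partial_tW=W$ has no nonzero algebraic solution, so $W_N$ is unique. By Galois theory, $W_N\in\C(\sigma,t)[T_N]$. Any analytic continuation of an exact cycle is exact, and every branch of $W_N$ arises from such a continuation.

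\begin{lem}\label{real}
Let $t>0$, and let $\sigma\in\R$ be a regular value of $f$ on the real circle of radius $\sqrt{2t}$. Then the real roots at $(\sigma,t)$, with the signs $\epsilon_i=\operatorname{sgn}J(v_i)$, form an exact cycle.
\end{lem}

\pf For $p=p_N$, the formula $C=\frac1{2\pi}\int_0^{2\pi}p_N(\sigma-f)^{-1}d\theta$ continues (\ref{C}) to $t>0$ and nonreal $\sigma$. By deforming the contour, we can continue it to the given point from either half-plane. The residue theorem gives
$$
C(\sigma-i0,t)-C(\sigma+i0,t)=i\sum_{v\text{ real}}\frac{p_N(z)}{|J(v)|}.
$$
By Lemma \ref{alg}, every branch of $C$ has the form $W-\partial_tW$ with $W$ algebraic.\epf

\begin{lem}\label{poles}
For an exact cycle and a given $N$, there are nonzero polynomials $A_1(\sigma)$ and $A_2(t)$ such that $A_1A_2W_N$ is integral over $\C[\sigma,t]$. In particular, all branches of $W_N$ are locally bounded in the region where $|\sigma|$ and $|t|$ are both large.
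\end{lem}

\pf Fix $\sigma$ outside a finite set. We may assume that the complex curve $\{f=\sigma\}$ contains no critical point of $f$, and that the roots and the branches of $W_N$ restrict to algebraic functions of $t$. On this curve the form $dt/J=dx/f_z=-dz/f_x$ is holomorphic.

Let $t_0c_D(t_0)\bar c_D(t_0)\neq0$. By (\ref{laurent}), $\zeta$ and $1/\zeta$ stay bounded on every root as $t\to t_0$. So, in a parameter $s$ with $t-t_0=s^l$ for a suitable $l$, the roots are holomorphic maps into the curve, and $W_N$ is meromorphic. Hence
$$
W_N\,dt-dW_N=T_N\,dt
$$
is holomorphic at $s=0$. If $W_N$ had a pole of order $j\geq1$, the left side would have a pole of order $j+1$. So no branch of $W_N$ has a pole at $t_0$.

It follows that the coefficients of the monic minimal polynomial of $W_N$ have poles only on finitely many lines $\sigma=\text{const}$ and $t=\text{const}$. Take for $A_1A_2$ a common denominator.\epf

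We now pass to scaling limits as $R\to\infty$. Fix $N$. A \emph{chart} is a holomorphic family $y\mapsto v(R,y)$ of local parametrizations of the complex circle $x^2+z^2=R^2$, with $y$ in $\mathcal Y=\C$ or $\mathcal Y=\C^*$, that has the following two properties.

\begin{itemize}
\item There are an integer $q\geq1$ and numbers $m,m'\in q^{-1}\mathbb{Z}$, $m>0$, such that, with $\varepsilon=R^{-1/q}$, the functions $R^{-m}f(v)$ and $R^{-m'}p_N(z)\,\partial\theta/\partial y$ extend holomorphically in $(\varepsilon,y)$ to a neighborhood of $\{0\}\times\mathcal Y$.
\item Their values $P(y)$ and $\omega(y)$ at $\varepsilon=0$ are Laurent polynomials. The function $P$ is nonconstant, and its preimage in $\mathcal Y$ of every compact subset of $\C^*$ is compact.
\end{itemize}

Put $\sigma=R^m\lambda$. By the implicit function theorem, each simple solution $y(\lambda)\in\mathcal Y$ of $P(y)=\lambda$ determines a root for large $R$. We say that this root is \emph{attached} to $y(\lambda)$.

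\begin{lem}\label{scale}
Suppose that the roots of an exact cycle are attached to solutions $y_i(\lambda)$ in charts with data $(P_i,\omega_i)$ and with the same $q,m,m'$. Then the algebraic function
$$
T_N^0(\lambda)=\sum_i\epsilon_i\frac{\omega_i(y_i(\lambda))}{P_i'(y_i(\lambda))}
$$
has no pole over $\C^*$, on any of its branches.
\end{lem}

\pf Let $\Sigma$ consist of $0$ and the critical values of the $P_i$. Continuing the $y_i$ along a path in $\C\setminus\Sigma$ continues the cycle for large $R$. So every branch of $T_N^0$ comes from an exact cycle of the same kind.

For such a cycle, $R^{m-m'}T_N$ is holomorphic in $(\varepsilon,\lambda)$ near $\varepsilon=0$, $\lambda\notin\Sigma$, and its value at $\varepsilon=0$ is $T_N^0$. Since $W_N\in\C(\sigma,t)[T_N]$, the function $W_N$ is meromorphic there. By Lemma \ref{poles}, its poles lie on $\varepsilon=0$. At fixed $\sigma$ we have
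$$
\partial_t=R^{-2}(R\partial_R-m\lambda\partial_\lambda),
$$
and this operator raises the order in $\varepsilon$. So $W_N$ and $T_N=W_N-\partial_tW_N$ have the same leading term in $\varepsilon$. Hence
\begin{equation}\label{limit}
R^{m-m'}W_N\longrightarrow T_N^0\qquad(R\to\infty),
\end{equation}
locally uniformly for $\lambda\notin\Sigma$.

Let $\lambda_1\neq0$. Let $\Delta\subset\Delta'$ be closed discs of different radii centered at $\lambda_1$, containing no point of $\Sigma$ other than $\lambda_1$. Take a branch of $T_N^0$ at a point $\lambda_2\in\Delta\setminus\{\lambda_1\}$. For a fixed large $R$, continue the corresponding cycle along all paths in $\Delta$. This produces finitely many branches of $W_N$ over $\Delta$. They are bounded by Lemma \ref{poles}, so the maximum of their moduli is attained over $\partial\Delta$.

During these continuations, the $i$-th root stays in the compact part $P_i^{-1}(\Delta')$ of its chart, because $R^{-m}f$ takes no value in $\Delta$ on the boundary of that set. Over $\partial\Delta$, it is therefore again attached to a solution of $P_i(y)=\lambda$. Locally on $\partial\Delta$ there are only finitely many exact cycles of this form, and (\ref{limit}) applies to each of them. So $|R^{m-m'}W_N|$ is bounded over $\partial\Delta$, and hence at $\lambda_2$, by a constant independent of $R$ and $\lambda_2$. Letting $R\to\infty$, we find that $T_N^0$ is bounded near $\lambda_1$.\epf

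\subsection{Polynomials in two variables}

\begin{thm}\label{two}
Under {\rm(H1)} and {\rm(H2)}, the polynomial $f$ does not involve $z$.
\end{thm}

\pf The first three steps show that $F=x^d$. The fourth deals with the terms of lower degree.

\step{1} \emph{$F=x^a(x^2+z^2)^b$, where $a\geq2$ is even and $a+2b=d$.}

We use the chart $y=w:=e^{i\theta}\in\C^*$, with $m=d$ and $m'=N$. Here $P=\varphi$ and $\omega\,dy=\sin^N\theta\,d\theta$. Since $\varphi$ is real for real $\theta$, it has poles of the same order at $w=0$ and $w=\infty$.

Take $\lambda<1$ close to $1$. For large $R$, the real roots are those attached to the real solutions $\theta_i$ of $\varphi(\theta)=\lambda$. By Lemmas \ref{real} and \ref{scale}, $\sum_i\sin^N\theta_i/|\varphi'(\theta_i)|$ stays bounded as $\lambda\uparrow1$. Its terms are nonnegative, so $\varphi$ attains its maximum only where $\sin\theta=0$. As $\varphi$ has period $\pi$, there are exactly four real roots. They are attached to $\theta_1,\theta_1+\pi$, with sign $+$, and to $\theta_2,\theta_2+\pi$, with sign $-$, where $\theta_1<0<\theta_2$ are small. Call this exact cycle $\mathcal Z$.

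Let $\Gamma$ be the compact Riemann surface of the field $\C(w_1,w_2)$, where $w_j=e^{i\theta_j}$ are regarded as algebraic functions of $\lambda$. Then $\kappa=d\theta_2/d\theta_1$ is meromorphic on $\Gamma$. By Lemma \ref{scale},
\begin{equation}\label{T1}
T_N^0=2\,\frac{\sin^N\theta_1-\kappa\sin^N\theta_2}{\varphi'(\theta_1)}
\end{equation}
has no pole at the points of $\Gamma$ where $\lambda\in\C^*$. The zeros and poles of $w_1$ together form the set where $\lambda=\infty$, and the same holds for $w_2$. At these points $\kappa=\ord w_2/\ord w_1=\pm1$.

Consider the trace of $\kappa$ under the map $w_1:\Gamma\to\mathbb{P}^1$, that is, the sum of its values over a fiber, with multiplicities. The form $(\operatorname{Tr}\kappa)\,dw_1/w_1$ is the trace of $dw_2/w_2$, so it is holomorphic on $\C^*$. Also $\operatorname{Tr}\kappa$ is finite at $0$ and $\infty$. Therefore $\operatorname{Tr}\kappa$ is constant.

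Suppose that some $\theta^*\in\C$ satisfies $\varphi'(\theta^*)=0$, $\varphi(\theta^*)\neq0$ and $\sin\theta^*\neq0$. At every point of $\Gamma$ with $w_1=e^{i\theta^*}$, (\ref{T1}) shows that $\kappa\sin^N\theta_2$ takes the value $\sin^N\theta^*$. Using $N=M$ and $N=2M$, we get
$$
\kappa=\frac{(\kappa\sin^M\theta_2)^2}{\kappa\sin^{2M}\theta_2}=1
$$
at each such point. So $\operatorname{Tr}\kappa=\deg w_1$, and this forces $\kappa=+1$ at every point where $\lambda=\infty$. Then $w_2/w_1$ has no zeros or poles, so it is constant and $\kappa\equiv1$. But $\kappa<0$ on the initial real arc. Hence no such $\theta^*$ exists.

Now regard $\varphi$ as a Laurent polynomial in $\xi=e^{2i\theta}$, with poles of order $a/2$ at $0$ and $\infty$. We have shown that the only zero of the form $d\varphi/\varphi$ on $\mathbb{P}^1$ is $\xi=1$. This zero is simple because $\varphi''(0)\neq0$. So the form has exactly three poles, and $\varphi$ has a single zero $\xi_0\in\C^*$. Thus $\varphi$ is a multiple of $\xi^{-a/2}(\xi-\xi_0)^a$. For this function $d\varphi/\varphi$ vanishes at $-\xi_0$. Hence $\xi_0=-1$ and $\varphi=\cos^a\theta$, as claimed.

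\step{2} \emph{In {\rm(\ref{laurent})} we have $D=a$.}

By Step 1, the roots of $\mathcal Z$ are attached to $\pm w_1$, with sign $+$, and to $\pm1/w_1$, with sign $-$, where $w_1+1/w_1=2\lambda^{1/a}$. Continue $\mathcal Z$ to a large positive value $\lambda_0$, passing $\lambda=1$ on the side for which $|w_1|$ becomes large.

Write $f=\sum_{|k|\leq D}f_k(R)w^k$, where $f_k(R)=R^kc_k(R^2/2)$ and $f_{-k}=\bar f_k$ for $k\geq0$. All the $f_k$ have degree at most $d$. By Step 1, the leading term of $f_a$ is $2^{-a}R^d$, and $\deg f_k<d$ for $k>a$. Put
$$
\beta=\min\Big\{\frac{d-\deg f_k}{k-a}:\ k>a,\ f_k\neq0\Big\}>0,
$$
with $\beta=\infty$ if $D=a$. For a large constant $A$ and all large $R$, the term $f_aw^a$ dominates on the annulus $A\leq|w|\leq R^\beta/A$, so that
\begin{equation}\label{annulus}
\tfrac12R^d|w/2|^a\leq|f|\leq2R^d|w/2|^a\qquad\text{for }A\leq|w|\leq R^\beta/A.
\end{equation}
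The same holds with $1/w$ in place of $w$. We take $\lambda_0>2A^a$ so large that $|w_1|>A$.

Suppose that $D>a$. Consider the two charts $w=R^\beta y$ and $1/w=R^\beta y$, with $y\in\C^*$, $m=d+a\beta$ and $m'=(1+\beta)N$. In the first chart, $P(y)=2^{-a}y^a+\cdots$ is a polynomial with lowest term $2^{-a}y^a$ and of some degree $a'>a$. Also $\omega=(2i)^{-N}y^{N-1}/i$. In the second chart the data are $\bar P$ and $-\omega$, since $N$ is even.

Fix a small $\lambda_1>0$, and then a large $R$. Move $\sigma$ from $R^d\lambda_0$ to $R^{d+a\beta}\lambda_1$ along the real axis, with small detours around branch points. By (\ref{annulus}), the four roots cannot reach the boundaries of their annuli. At the end, their coordinates $y$ have modulus comparable to $\lambda_1^{1/a}$. We obtain an exact cycle attached to solutions $y_1,\dots,y_4$, two in the first chart with sign $+$ and two in the second with sign $-$. Each $y_i$ has order $1/a$ as $\lambda\downarrow0$.

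On the compact Riemann surface of $\C(y_1,\dots,y_4)$, put
$$
h_i=\frac{d\log y_i}{d\log\lambda},\qquad h=h_1+h_2+h_3+h_4.
$$
By Lemma \ref{scale}, the sums $H_j=\sum_ih_iy_i^{jM}$, $j\geq1$, have no pole over $\C^*$. Write $\prod_i(u-y_i^M)=\sum_{j=0}^4s_ju^j$. Then $s_0h=-\sum_{j=1}^4s_jH_j$. The $y_i$ are finite and nonzero over $\C^*$, so $h$ has no pole there either. Over $\lambda=0$ and $\lambda=\infty$, each $h_i$ takes the finite value $\ord y_i/\ord\lambda$. Hence $h$ is constant. But $h\to4/a$ as $\lambda\downarrow0$ on the initial branch, while $h=4/a'$ over $\lambda=\infty$. This contradiction shows that $D=a$.

\step{3} \emph{$b=0$.}

The polynomial $c=c_a$ has degree $b$. Suppose that $b>0$. Now (\ref{annulus}) holds for all $|w|\geq A$, and we continue $\mathcal Z$ to $\sigma\to+\infty$, with $t$ near a fixed large value. On the two roots with sign $+$ we have
$$
c(t)\zeta^a\sim\sigma,\qquad z\sim\frac{\zeta}{2i},\qquad J\sim ia\sigma.
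$$
On the two roots with sign $-$ we have $\bar c(t)\eta^a\sim\sigma$, $z\sim-\eta/(2i)$ and $J\sim-ia\sigma$. Take $N=ajM$ with $j\geq1$. In the Puiseux expansion of $T_N$ at $\sigma=\infty$, the coefficient of $\sigma^{jM-1}$ is then a nonzero constant times $c^{-jM}+\bar c^{-jM}$.

Compare the coefficients of $\sigma^{jM-1}$ in $T_N=W_N-\partial_tW_N$. We get $c^{-jM}+\bar c^{-jM}=\psi-\psi'$ for an algebraic function $\psi(t)$. This algebraic solution is unique, so it is rational. Thus
\begin{equation}\label{res}
e^{-t}(c^{-jM}+\bar c^{-jM})=-(e^{-t}\psi)'
\end{equation}
has zero residues, for every $j\geq1$.

Let $t_0$ be a zero of $c$. Take a small circle about $t_0$, with no other zero of $c\bar c$ on or inside it. For small $u$, put $H=(1-uc^{-M})(1-u\bar c^{-M})$. Expanding $\log H$ in powers of $u$ on the circle and using (\ref{res}), we find
$$
\oint e^{-t}\,d\log H=\oint e^{-t}\log H\,dt=0.
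$$
Let $t_1(u),\dots,t_l(u)$ be the zeros of $(c^M-u)(\bar c^M-u)$ inside the circle, with multiplicities. Then $l\geq1$, and the residue theorem gives
\begin{equation}\label{exp}
e^{-t_1(u)}+\dots+e^{-t_l(u)}=le^{-t_0}.
\end{equation}
Each $t_i(u)$, $i\geq1$, is a nonconstant algebraic function that tends to $t_0$ as $u\to0$. So any two of $t_0,t_1,\dots,t_l$ either coincide or have a nonconstant difference.

However, exponentials of algebraic functions with nonconstant differences are linearly independent over the algebraic functions. Indeed, differentiating a shortest relation shows that $e^s$ is algebraic for one of the differences $s$. This is impossible, since $ds$ has a multiple pole, while the logarithmic differential of an algebraic function has only simple poles. So (\ref{exp}) cannot hold, and $b=0$.

\step{4} \emph{$f$ does not involve $z$.}

We now have $f=x^d+\sum_{j+k<d}a_{jk}x^jz^k$. Suppose that $f$ involves $z$. Then
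$$
\gamma=\max\Big\{\frac{k}{d-j}:\ a_{jk}\neq0\Big\}
$$
satisfies $0<\gamma<1$. We use the two charts $x=R^\gamma y$, $z=\pm R(1-R^{2\gamma-2}y^2)^{1/2}$, with $y\in\C$, $m=\gamma d$ and $m'=N+\gamma-1$. Since $d\theta=-dx/z$, their data are $\omega=\mp1$ and
$$
P_\pm(y)=y^d+\sum_{k=\gamma(d-j)}(\pm1)^ka_{jk}y^j.
$$
The polynomials $P_\pm$ differ from $y^d$ and have no term $y^{d-1}$. So all their zeros have multiplicity at most $d-1$.

Fix a large $\lambda>0$. On the real circle we have $|z|\leq R$, so $R^{-\gamma d}f=y^d+O(1+|y|^{d-1})$, uniformly for $R\geq1$. Hence the real roots have bounded $y$. For large $R$ there are four of them, attached to the two real solutions of $P_+=\lambda$ and the two real solutions of $P_-=\lambda$. By Lemmas \ref{real} and \ref{scale}, the algebraic function that continues
$$
T_N^0=\sum_{i=1}^4\frac1{|P_i'(y_i)|}=\sum_{i=1}^4\pm\frac{dy_i}{d\lambda}
$$
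has no pole over $\C^*$.

On every branch, $dy_i/d\lambda$ is $O(|\lambda|^{1/d-1})$ as $\lambda\to\infty$ and $O(|\lambda|^{1/(d-1)-1})$ as $\lambda\to0$. So the algebraic function $\lambda^{1-1/d}T_N^0$ has no pole at all, and it vanishes over $\lambda=0$. It is therefore identically zero. But on the initial branch it tends to $4/d$ as $\lambda\to+\infty$. This contradiction completes the proof.\epf

\subsection{Completion of the proofs}

\noindent{\bf Proof of Theorem \ref{main}.} Suppose that $f$ and $g$ are not unlinked. Then neither is constant. Replacing $f$ by a positive multiple of $f^2$ changes neither $S_f$ nor the independence. So we may assume that $F\geq0$ and $\|F\|=1$.

By independence, $\int g^2d\nu_k=Eg^2$ for all $k$. Lemma \ref{dir} gives a unit vector $\alpha\in S_g\cap S_f^\perp$ with $F(\alpha)=1$. Since $S_f^\perp\not\subset S_g$, we must have $\dim S_f^\perp=2$. Choose orthonormal coordinates $(x,z,y)\in\R\times\R\times\R^{n-2}$ such that $\alpha$ is the first basis vector and $S_f^\perp$ is the $(x,z)$-plane. Then:
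\begin{itemize}
\item[(i)] $f=f(x,z)$ and $g=g(z,y)$, and both involve $z$;
\item[(ii)] $E[f^kg^j]=E[f^k]\,E[g^j]$ for all $j,k\geq0$;
\item[(iii)] $0\leq\varphi\leq\varphi(0)=1$ and $\varphi''(0)<0$.
\end{itemize}
The last inequality follows from Lemma \ref{nondeg}, applied to $G(z)=\int g(z,y)^2d\mu_{n-2}(y)$.

Regard (i)--(iii) as conditions on the coefficients of two polynomials of the given degrees. The equations (ii) are polynomial equations over $\mathbb{Q}$. By Hilbert's basis theorem, finitely many of them imply the rest. So (i)--(iii) define a nonempty semialgebraic set over $\mathbb{Q}$. By the Tarski--Seidenberg principle, it contains a point with real algebraic coordinates. We replace $(f,g)$ by such a pair. Then (H1) holds.

Put $M=2\deg_zg$. For $j\geq1$, the polynomial
$$
\int g(z,y)^{2j}d\mu_{n-2}(y)-E[g^{2j}]
$$
has real algebraic coefficients. Its degree is exactly $jM$, because its leading coefficient is an even moment of a nonzero polynomial in $y$. By (ii), it is orthogonal to every power of $f$. Dividing by the leading coefficient, we obtain $p_{jM}$ as in (H2). By Theorem \ref{two}, $f$ does not involve $z$, contrary to (i).\epf

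\noindent{\bf Proof of Theorem \ref{three}.} For each $i$, apply Lemma \ref{dir} to $f_i$ and $G=\sum_{j\neq i}f_j^2$. Pairwise independence shows that $\int G\,d\nu_k$ does not depend on $k$. We obtain a unit vector $\alpha_i\in S_G\cap S_{f_i}^\perp$. For $j\neq i$, the polynomial $f_j$ is bounded on every line parallel to $\alpha_i$, so $\alpha_i\in S_{f_j}$.

The vectors $\alpha_1,\dots,\alpha_m$ are therefore orthonormal, and $\dim S_{f_j}\geq m-1\geq n-2$ for each $j$. By Theorem \ref{main}, the spaces $S_{f_j}^\perp$ are pairwise orthogonal. This is the second assertion. The first is the case $n=3$, $m=2$, since a constant is unlinked from every polynomial.\epf

\begin{rem}
{\rm For $n=4$, Lemma \ref{dir} and Theorem \ref{main} leave a single configuration undecided: $f=f(x,z_1,z_2)$ and $g=g(z_1,z_2,y)$, with $\dim S_f^\perp=\dim S_g^\perp=3$.}
\end{rem}

\begin{rem}
{\rm For a polynomial in three variables, the orthogonality relations in (H2) no longer exclude dependence on $z$. Let $r=(x_1^2+x_2^2)/2$ and $f=(z+r)^2$. For even $N$, let $p_N=\mathrm{He}_N-\mathrm{He}_{N-1}$, where $\mathrm{He}_N$ is the monic Hermite polynomial. Let $u$ be the $(N-1)$-th derivative of $s\mapsto s^{2k}$, which is an odd function. Since $r$ has the standard exponential law, integration by parts gives
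$$
E[p_N(z)f^k]=E[(u'-u)(z+r)]=-E[u(z)]=0.
$$
So the restriction to two variables is essential for the method used here.}
\end{rem}

\end{document}
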